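# Average-Case Accuracy of Blocked Particle Smoothers in Strongly Interacting State-Space Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blocked particle smoothers have a cost that is linear in the model dimension and the time horizon, but their error bounds have relied on weak spatial interaction. We prove an average-case bound that holds at any interaction strength. We consider lattice models whose local transition densities lie between two arbitrary positive constants. The data are generated by the model, either by a bounded sensor in Gaussian noise or by a sensor whose readings are randomly lost or corrupted. For local test functions that satisfy an observability condition, we bound the site-averaged squared bias by the increase of the Bayes risk over a short interval of noise levels, plus a term that vanishes as the blocks grow. The bound is uniform in the dimension and the horizon. Hence, along any sequence of such models whose Bayes risks converge, blocking is consistent at all but countably many noise levels. Under a moment condition on the weights, we also bound the Monte Carlo error uniformly. Finally, we show that the observability condition holds in almost every homogeneous finite-state model, even if the observations are binary.

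## I. Introduction

Particle filters and smoothers are the standard tools for inference in nonlinear state-space models [1], but the number of particles they need typically grows exponentially with the dimension. If the state components sit on a lattice and interact locally, one can cut the lattice into blocks and treat each block as a small model that receives messages from its neighbours. Boyen and Koller [2] introduced such approximations for finite-state filtering. Rebeschini and van Handel [3], [4] analysed a particle version, and Finke and Singh [5] extended it to smoothing.

The dimension-free guarantees for these methods rest on decay of correlations in the posterior, obtained from Dobrushin-type conditions. This is so in [3], [4], in the later works [6], [7], and in the bias bound of [5], whose proof invokes [4]. Such conditions force the interaction to be weak. They exclude, for instance, dynamics with several stable phases. Nor can decay of correlations be proved in general, since a posterior may have long-range order even when the hidden states are independent [8]. A second gap is that the variance analysis in [5] assumes independent samples from the limiting filters.

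The goal of this work is to replace decay of correlations by observability. Our results, stated in Section III, assume bounded local transition densities, one of two standard noise mechanisms, and data drawn from the model.

- In Subsection III-B, we bound the site-averaged bias of blocked smoothing for observable test functions, uniformly in the dimension and the horizon (Theorem 1). The dynamics need not be ergodic or spatially homogeneous.
- In the same subsection, we bound the Monte Carlo error under a moment condition on the weights, without assuming that the blocked filter is stable (Proposition 1). We then show that jumps of the limiting Bayes risk are exactly what prevents consistency from holding locally uniformly in the noise level (Corollary 1).
- In Subsection III-C, we verify observability for continuous functions of a signal observed in Gaussian noise (Proposition 2), and for all test functions in almost every homogeneous finite-state model (Proposition 3).

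This generality has a price. The weak-interaction bounds hold for every data set and decay exponentially away from the block boundaries. Ours are averages over sites and data, and for the smoother of [5] their rate is at best logarithmic in the block size.

The closest earlier result is due to El Alaoui and Montanari [9]. They consider independent labels on amenable graphs and reveal a fraction of the labels exactly. For almost every such fraction, they show that local posteriors approximate the global one. Our Lemma 1 uses the same mechanism, which is to integrate over the noise level; see also [10], [11]. That mechanism compares two fixed priors. It does not cover the smoother of [5], whose boundary messages are computed from the data, and the main new step is to handle arbitrary data-dependent messages.

Observability as a substitute for ergodicity appears in the filter-stability results of [12] and [8, Section 4]. Generic rank statements like Proposition 3 are known for a single hidden chain [13] and for unconstrained tensor networks [14].

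## II. Blocked Particle Filtering and Smoothing

In this section, we describe the model and the algorithms.

### A. Class of Models

Let $\mathbb V=(\mathbb Z/n\mathbb Z)^d$ and $V=n^d$. Let $\mathcal N(v)$ be the set of vertices within graph distance $R\ge1$ of $v$, and put $\mathcal N(K)=\bigcup_{v\in K}\mathcal N(v)$.

The states $X_{t,v}$ take values in a standard Borel space $\mathbb X$ with a reference probability measure $\psi$. The components of $X_1$ are independent, with arbitrary laws. Given the past, the components of $X_t$ are independent with $\psi$-densities $p_v(X_{t-1,\mathcal N(v)},\cdot)$. Given all states, the observations $Y_{t,v}$ are independent with positive densities $g_v(X_{t,v},\cdot)$ on a standard Borel space.

We call $z=(t,v)\in\Lambda=\{1,\dots,T\}\times\mathbb V$ a *site*, and set
$$S=\{0\}\cup\{(-1,u):|u|_1\le R\}\subset\mathbb Z^{1+d}.$$
With respect to a product measure, the density of $X$ is a product of transition *factors*. There is one factor for each site $z$ with $t\ge2$, and it depends only on the *stencil* $z+S$.

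We write $\mathbb P$ and $\mathbb E$ for the model, $\mathrm{KL}$ for relative entropy, and $\|\mu\|=\sup_{|u|\le1}|\mu(u)|$. The aim is to approximate $\mathbb E[f_z\mid Y]$ for test functions $f_z=f_z(X_{z+S})$ with values in $[0,1]$.

### B. Blocked Smoothers

Let $\max\{2,R\}\le L\le n$. Partition $\mathbb V$ by a grid into boxes $K$ with sides between $L$ and $2L$. We call $\{1,\dots,T\}\times K$ a *strip*, and write $p_K=\prod_{v\in K}p_v$.

A family of *messages* consists of probability measures $\nu_{t,K}$ on $\mathbb X^{\mathcal N(K)\setminus K}$. Let $\mathbb Q^\nu$ be the law under which the blocks are independent Markov chains, with the model's initial law and with transition densities
$$\int p_K(x_{\mathcal N(K)},x'_K)\,\nu_{t,K}(\mathrm dx_{\mathcal N(K)\setminus K})$$
from time $t$ to time $t+1$.

A *blocked smoother* is the posterior $\mathbb Q^\nu(\cdot\mid Y)$, computed from Bayes' formula with $\nu$ held fixed. The messages may be any measurable function of all the data and of independent random numbers.

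If $\nu_{t,K}$ is the corresponding marginal of the blocked filter of [2], [3], we obtain the limiting smoother analysed in [5]. Fixed point masses give frozen boundary values.

### C. Particle Approximation

Write $g_{t,K}(x_K)=\prod_{v\in K}g_v(x_v,Y_{t,v})$.

**Algorithm 1 (blocked particle smoother [3], [5]).**

1. Draw $X_1^1,\dots,X_1^N$ independently from the initial law. For $t=1,\dots,T$, set
$$\pi^N_{t,K}\propto\sum_{i=1}^N g_{t,K}(X^i_{t,K})\,\delta_{X^i_{t,K}},\qquad \pi^N_t=\bigotimes_K\pi^N_{t,K}.$$
Draw the $X^i_{t+1}$ independently, by sampling from $\pi_t^N$ and applying the model transition.
2. For each $K$, start from $\pi^N_{T,K}$ and run backwards with the kernels
$$B_{t,K}(x'_K,\mathrm dx)\propto p_K(x,x_K')\,\pi^N_t(\mathrm dx).$$
If $z+S$ lies in the strip of $K$, return the mean of $f_z$ under the resulting path law. For all other $z$, return any value in $[0,1]$.

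This is the version of [5] with bootstrap proposals, product filter approximations and no block enlargement. Its cost is linear in $VT$ and polynomial in $N$.

## III. Smoothing without Decay of Correlations

In this section, we state our results. The proofs are in the Appendix.

### A. Assumptions

**Assumption 1 (bounded transitions).** There is $\varepsilon\in(0,1)$ such that $\varepsilon\le p_v\le\varepsilon^{-1}$ for all $v$.

The constant $\varepsilon$ may be arbitrarily small.

**Assumption 2 (noise).** The observations $Y=Y^s$ depend on a noise level $s$ in an interval $I=[s_0,s_1]$, where $0<s_0<s_1$, in one of the following ways.

a) $Y^s_{t,v}$ is normal with mean $h_v(X_{t,v})\in[-1,1]^{d_Y}$ and covariance $s\,\mathrm{Id}$.

b) A reading $Y^0_{t,v}$, with an arbitrary positive conditional density, is kept with probability $e^{-s}$. Otherwise it is replaced by an independent draw from a fixed law $\varphi$.

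Case b) includes misclassification and outliers. It also includes missing data, for which $\varphi$ is a point mass at an extra symbol. We write $G^s$ for the kernel from states to observations on any set of sites.

Fix finite sets $W^\circ\subset W\subset\mathbb Z^{1+d}$ with $S\subset W$ and $W^\circ+(S-S)\subset W$. The set $W^\circ$ may be empty. We take $n$ larger than the diameter of $W$, and put $\Lambda_0=\{z:z+W\subset\Lambda\}$. This omits only a bounded number of initial and final times.

Let $z+W\subset A\subset\Lambda$. A law of $X_A$ is *correct at $z$* if the conditional law of $X_{z+W^\circ}$, given the other coordinates, is the same as under the model. That is, its density is proportional to the product of the factors whose stencils meet $z+W^\circ$. Mixtures of correct laws are correct.

**Assumption 3 (observability).** There is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$, with $\omega(0)=0$ and $\omega(x)\ge x$, such that
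$$\|(f_z\mu-f_z\mu')G^s\|\le\omega\big(\|(\mu-\mu')G^s\|\big)$$
for all $s\in I$, all $z\in\Lambda_0$, and all laws $\mu,\mu'$ of $X_{z+W}$ that are correct at $z$.

Here $f_z\mu$ is the measure with density $f_z$ with respect to $\mu$. The assumption concerns one window of fixed size. It says that two local laws which produce nearly the same observations also give nearly the same posterior mean of $f_z$.

Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $d,R,\varepsilon,d_Y,W$ and $I$.

### B. Theoretical Analysis

Define the squared bias of a blocked smoother and the Bayes risk by
$$\mathcal E(s)=\frac1{VT}\sum_{z\in\Lambda_0}\mathbb E\big(\mathbb Q^\nu(f_z\mid Y^s)-\mathbb E[f_z\mid Y^s]\big)^2,$$
$$M(s)=\frac1{VT}\sum_{z\in\Lambda_0}M_z(s),\qquad M_z(s)=\mathbb E\big(f_z-\mathbb E[f_z\mid Y^s]\big)^2 .$$
Noisier data can be simulated from less noisy data, so each $M_z$ is nondecreasing. Also $0\le M\le1/4$. By the Cauchy–Schwarz inequality, $\mathcal E$ bounds the mean-square error for the smoothed additive functional $(VT)^{-1}\sum_{z\in\Lambda_0}f_z$ as well.

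*1) Bias.* Put $\omega_L=\omega\big((\log L)^{-1/(2d+2)}\big)$, which tends to zero as $L\to\infty$.

**Theorem 1.** *Let Assumptions 1–3 hold.*

1. *For every blocked smoother, and all $s$ and $\delta>0$ with $[s-\delta,s+\delta]\subset I$,*
$$\mathcal E(s)\le4\big[M(s+\delta)-M(s-\delta)\big]+\frac{C\,\omega_L}{\delta}.\tag{1}$$
2. *If the messages are fixed, so that they depend neither on the data nor on $s$, then*
$$\int_I\mathcal E(s)\,\mathrm ds\le C\,\omega(L^{-1/2}).$$

*2) Monte Carlo error.* Under strong interaction, the blocked filter might amplify sampling errors as they pass between blocks. Since (1) holds for arbitrary messages, such amplification does not affect the bound.

**Proposition 1.** *Let Assumptions 1–3 hold. Suppose that the observation densities at level $s$ satisfy $g_v(x,y)\le w_v(y)\,g_v(x',y)$ for all $v,x,x',y$, where $\mathbb E[w_v(Y^s_{t,v})\mid X_{t,v}]\le\bar w<\infty$. Define $\mathcal E^N(s)$ like $\mathcal E(s)$, but for the output of Algorithm 1. Then, for $N\ge2$ and $s,\delta$ as in (1),*
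$$\mathcal E^N(s)\le4\big[M(s+\delta)-M(s-\delta)\big]+\frac{C\,\omega_L}{\delta}+e^{C'L^d}\,\frac{\log N}{\sqrt N},$$
*where $C'$ may also depend on $\bar w$.*

The condition on the weights always holds under Assumption 2a), with $w_v(y)=\exp\{(2|y|_1+d_Y)/s_0\}$.

*3) Consistency.* A bounded monotone function can increase quickly only on a small set. This gives the following consequences of (1).

**Corollary 1.** *Let Assumptions 1–3 hold.*

1. *For every compact interval $I'$ in the interior of $I$, every blocked smoother satisfies $\int_{I'}\mathcal E(s)\,\mathrm ds\le C\sqrt{\omega_L}$, where $C$ also depends on $I'$.*
2. *Consider a sequence of models with common constants and a common $\omega$, such that $n_j\to\infty$ and $M_j\to M_\infty$ pointwise. Let $\overline{\mathcal E}_L(s)=\limsup_j\sup\mathcal E_j(s)$, where the supremum is over all blocked smoothers with parameter $L$. Then $\overline{\mathcal E}_L(s)\to0$ as $L\to\infty$ at every interior continuity point of $M_\infty$. This covers all but countably many $s\in I$.*
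3. *The convergence in Part 2 is locally uniform in the interior of $I$ if and only if $M_\infty$ is continuous there.*

By Helly's theorem, every sequence of models has a subsequence along which $M_j$ converges. Part 1 also holds for Algorithm 1, with the additional term from Proposition 1. Thus any prescribed accuracy, averaged over the noise level, is reached with values of $L$ and $N$ that do not depend on $V$ or $T$.

### C. Observable Test Functions

We now verify Assumption 3 in two settings.

**Proposition 2 (Gaussian noise).** *Under Assumption 2a), let $f_z=F\big((h_v(X_{t,v}))_{(t,v)\in z+S}\big)$ for a fixed continuous function $F$ from the cube to $[0,1]$. Then Assumption 3 holds with $W=S$ and $W^\circ=\emptyset$, and $\omega$ depends only on $F$ and $I$. If $F$ is a polynomial, then $\omega(x)=O(x^\beta)$ as $x\to0$, for some $\beta>0$.*

In particular, suppose that bounded states are observed directly in Gaussian noise, however strong. Then every continuous local test function is covered, whatever the dynamics allowed by Assumption 1.

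The next result treats sensors whose single-site output need not determine the law of the state. Let $\mathbb X$ have $q\ge2$ elements, let $\psi$ be uniform, and let the readings take $m\ge2$ values. Let $\Theta$ be the set of spatially homogeneous pairs $\theta=(p,g)$ of transition and reading probabilities with positive entries. Equip $\Theta$ with normalised Lebesgue measure.

**Proposition 3 (generic observability).** *There are $W^\circ$ and $W$, depending only on $d,R,q$, with the following property. For all $\theta\in\Theta$ outside the zero set of a nonzero polynomial, the laws*
$$\mathbb P\big(Y^0_{z+W}\in\cdot\mid X_{z+(W\setminus W^\circ)}=\xi\big),\qquad \xi\in\mathbb X^{W\setminus W^\circ},$$
*are linearly independent. For such $\theta$, under Assumption 2b), all test functions satisfy Assumption 3 with a common linear $\omega$.*

This gives a statement in which neither observability nor a noise level appears. Let $\mathcal E_\theta$ be the squared bias when the readings of the model $\theta$ are observed directly.

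**Corollary 2.** *Fix $d,R,q,m$. There are numbers $\epsilon_L\to0$ such that $\int_\Theta\mathcal E_\theta\,\mathrm d\theta\le\epsilon_L$ for all $V$ and $T$, all product initial laws, all test functions, and all blocked smoothers with parameter $L$ whose messages are measurable in $\theta$.*

**Example 1 (observability cannot be dropped).** Let $d=2$ and $\mathbb X=\{-1,1\}$. Each site takes the majority value among itself and its northern and eastern neighbours, and then flips with a small probability. If this probability is small enough, Toom's theorem [16] states that the process on $\mathbb Z^2$ started from a constant configuration retains that value, at any given site and time, with probability at least $3/4$.

Start from $-1$, take $h\equiv0$ and $n>2T+1$, and let $f_z=\mathbf 1\{X_z=1\}$. The exact posterior mean is then at most $1/4$. Now freeze the boundaries at $+1$. Each block is a finite ergodic chain, and by monotonicity its stationary means are at least $3/4$. Hence $\liminf_{T\to\infty}\mathcal E(s)\ge1/4$ for every $L$ and $s$, although $M$ is constant in $s$. With $h(x)=x$ instead, Theorem 1 applies to the same dynamics.

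## IV. Summary

For observable test functions in well-specified lattice models with bounded transition densities, blocked smoothing is accurate on average at any interaction strength. Under the two noise mechanisms considered, it can fail only near noise levels at which the Bayes risk rises abruptly. With a moment condition on the weights, the same holds for the particle algorithm. We have not shown that the logarithmic rate for data-dependent messages is sharp. The results do not cover enlarged blocks or misspecified models.

## Appendix

### A. Outline

Subsection B proves three lemmas that compare two fixed priors. To handle data-dependent messages, Subsection C draws a trajectory from the blocked smoother and examines it in cells much smaller than the blocks.

In a typical cell, this trajectory and the real data look like a sample from the model under some unknown boundary law. The data have their true distribution, so the unknown prior produces nearly the true observations. By deconvolution, it does so at nearby noise levels too. Its sensitivity to the boundary can then be bounded in terms of the true Bayes risk.

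The remaining subsections prove the other results.

### B. Three Lemmas

Let $P$ and $Q$ be laws of $X_A$, where $A\subset\Lambda$, and let observations be taken on $A$. For $z+W\subset A$, put $Y'=Y^s_{A\setminus(z+W)}$ and
$$\tau_z(s)=E_P\big\|P(Y^s_{z+W}\in\cdot\mid Y')-Q(Y^s_{z+W}\in\cdot\mid Y')\big\|.$$

**Lemma 1.** *We have $\int_I\sum_z\tau_z(s)^2\,\mathrm ds\le C\,\mathrm{KL}(P|Q)$.*

*Proof.* Assume that the right side is finite. Let $P_s=PG^s$, $Q_s=QG^s$ and $\mathcal D(s)=\mathrm{KL}(P_s|Q_s)$. By data processing, $\mathcal D$ is nonincreasing and at most $\mathrm{KL}(P|Q)$. It therefore suffices to prove that $\sum_z\tau_z^2\le-C\mathcal D'$ almost everywhere.

*Case a).* The relative de Bruijn identity [10] states that
$$-\mathcal D'(s)=\tfrac12E_P\big|\nabla\log(P_s/Q_s)\big|^2 .$$
Given $Y'$, the $Q$-law of $Y^s_{z+W}$ is the Gaussian convolution of a law on a fixed cube. By [17], every such convolution $b$ satisfies the logarithmic Sobolev inequality $\mathrm{KL}(a|b)\le C\int|\nabla\log(a/b)|^2\,\mathrm da$, uniformly in $s\in I$. With Pinsker's and Jensen's inequalities, this gives
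$$\tau_z^2\le C\,E_P\big|\nabla_{z+W}\log(P_s/Q_s)\big|^2.$$
Sum over $z$.

*Case b).* Let $k_u(s)$ be the expected relative entropy between the $P$- and $Q$-conditional laws of $Y^s_u$ given all other observations. Raising the level by $\Delta$ redraws each observation from $\varphi$ with probability $1-e^{-\Delta}$. By the chain rule, redrawing only the observation at $u$ lowers $\mathcal D$ by $k_u$. Redrawing any other set does not raise it. Joint convexity of relative entropy now gives
$$\mathcal D(s+\Delta)\le\mathcal D(s)-(1-e^{-\Delta})\,e^{-\Delta(|A|-1)}\sum_uk_u(s).$$
Hence $-\mathcal D'\ge\sum_uk_u$ almost everywhere.

Fix $Y'$, and let $a$ and $b$ be the conditional laws of $Y^s_{z+W}$ under $P$ and $Q$. Let $H_u$ resample coordinate $u$ from its conditional law under $b$, and let $H$ be the product of the $H_u$ over $u\in z+W$. Each single-site conditional law dominates $(1-e^{-s_0})\varphi$. Thus $H$ contracts total variation distances by a factor $1-c$, and $bH=b$. It follows that
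$$c\,\|a-b\|\le\|a-aH\|\le\sum_{u\in z+W}\|a-aH_u\| .$$
By Pinsker's inequality, $E_P\|a-aH_u\|\le\sqrt{2k_u}$. So $\tau_z^2\le C\sum_{u\in z+W}k_u$, and we sum over $z$. ∎

**Lemma 2.** *If $P$ and $Q$ are correct at $z$, then*
$$E_P\big|P(f_z\mid Y^s)-Q(f_z\mid Y^s)\big|\le2\,\omega(\tau_z(s)),\tag{2}$$
$$\|(f_zP-f_zQ)G^s\|\le3\,\omega\big(\|(P-Q)G^s\|\big).\tag{3}$$

*Proof.* Given $Y'$, the two conditional laws of $X_{z+W}$ are correct at $z$. Let $a,b$ be the resulting densities of $Y^s_{z+W}$, and let $u,u'$ be the two posterior means of $f_z$. Assumption 3 says that $\int|ua-u'b|\le\omega(\int|a-b|)$. Also
$$|u-u'|\,a\le|ua-u'b|+|a-b|.\tag{4}$$
Integrate (4), average over $Y'$ and use the concavity of $\omega$. This gives (2).

Let $\eta=\|(P-Q)G^s\|$. The two laws of $Y'$ differ by at most $\eta$. Therefore $\tau_z\le2\eta$, and the left side of (3) is at most $\eta+E_P\int|ua-u'b|\le\eta+\omega(2\eta)\le3\omega(\eta)$. ∎

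Suppose that $P$ and $Q$ are correct at every site of a set $Z$, and that $k\ge|Z|$. Lemma 1, (2) and Jensen's inequality give
$$\int_I\sum_{z\in Z}E_P\big(P(f_z\mid Y^s)-Q(f_z\mid Y^s)\big)^2\mathrm ds\le Ck\,\omega\big(\sqrt{\mathrm{KL}(P|Q)/k}\big).\tag{5}$$

**Lemma 3.** *There is $c\in(0,1)$ such that $\|(P-Q)G^r\|\le C^{|A|}\,\|(P-Q)G^s\|^{c}$ for all $r,s\in I$.*

*Proof.* Let $\eta=\|(P-Q)G^s\|\le2$ and $c=s_0/(4s_1)$.

In case b), the single-site kernel that raises the level by $\Delta\le s_1$ has the inverse $e^\Delta\mathrm{Id}-(e^\Delta-1)\varphi$, whose norm is at most $2e^{s_1}$. So the left side is at most $C^{|A|}\eta$.

In case a), let $\lambda$ be the image of $P-Q$ under the sensors. It is a signed measure on $[-1,1]^k$, where $k=d_Y|A|$. Its Fourier transform satisfies
$$|\hat\lambda(u)|\le\min\{2,\ \eta\, e^{s_1|u|^2/2}\}\le2\eta^{2c}e^{s_0|u|^2/4}.$$
By Fourier inversion, the density of $(P-Q)G^r$ is bounded in absolute value by $C^k\eta^{2c}$. It is also bounded by $2\prod_i\max_{|x|\le1}\mathrm N(y_i;x,r)$, where $\mathrm N$ is the normal density. The square root of this second bound has integral at most $C^k$. Integrate the geometric mean of the two bounds. ∎

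### C. Proof of Theorem 1

Call a factor *cut* if its stencil is not contained in one strip. There are at most $CVT/L$ cut factors. For any messages, Assumption 1 gives
$$e^{-CVT/L}\le\frac{\mathrm d\mathbb Q^\nu}{\mathrm d\mathbb P}(x)\le e^{CVT/L},\tag{6}$$
and this ratio depends only on coordinates in cut stencils. Both statements carry over to the ratio of the two posteriors, with $C$ doubled.

**Part 2.** Both laws are correct at $z$ whenever $z+W$ lies in one strip. Apply (5) with $A=\Lambda$ and $k=VT$. The remaining sites contribute at most $C/L\le C\omega(L^{-1/2})$.

**Part 1.** Let $\ell=\lfloor c_0(\log L)^{1/(d+1)}\rfloor$, where $c_0$ is a small constant, and put $\omega_*=\omega(\ell^{-1/2})$. We may assume that $L$ is large, because $\mathcal E\le1$ and $\delta\le s_1$. Then $\omega_*\le C\omega_L$.

*Step 1: Cells.* Divide each strip into boxes $\Gamma$ with all sides between $\ell$ and $2\ell$. If $T<\ell$, leave the time axis undivided. The *cell* $A\subset\Gamma$ consists of the sites of $\Gamma$ that lie in no stencil leaving $\Gamma$. Put $Z_A=\{z:z+W\subset A\}$.

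No stencil meets two cells, and no cut stencil meets a cell. At most $C|\Gamma|/\ell$ stencils meet both $A$ and its complement. At most $C|\Gamma|/\ell$ sites of $\Lambda_0\cap\Gamma$ lie outside $Z_A$.

Let $\xi$ be the configuration of $X$ outside all cells. Given $\xi$, the pairs $(X_A,Y_A)$ are independent across cells. For a given cell, let $P_\xi$ be the conditional law of $X_A$, and let $P_A$ be its marginal law.

Any two laws $P_\xi$ have density ratio at most $e^{C|\Gamma|/\ell}$, and $P_A$ is a mixture of them. Hence $\mathrm{KL}(P_\xi|P_A)\le C|\Gamma|/\ell$. All these laws are correct on $Z_A$. For $r\in I$ and $z\in Z_A$, define
$$a^r_z=P_A(f_z\mid Y^r_A),\qquad b^r_z=P_\xi(f_z\mid Y^r_A),\qquad \gamma(\xi,r)=\sum_{z\in Z_A}E_{P_\xi}(a^r_z-b^r_z)^2 .$$
By (5), for every $\xi$,
$$\int_I\gamma(\xi,r)\,\mathrm dr\le C|\Gamma|\,\omega_*.\tag{7}$$

*Step 2: The exact smoother.* Put
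$$M_A(r)=\sum_{z\in Z_A}\mathbb E(f_z-a^r_z)^2,\qquad J_A=\sum_{z\in Z_A}\big[M_z(s+\delta)-M_z(s-\delta)\big].$$
The function $M_A$ is nondecreasing. Under the model, $b_z^r=\mathbb E[f_z\mid\xi,Y^r]$. Orthogonality of conditional expectations therefore gives
$$\sum_{z\in Z_A}M_z(r)\le M_A(r)\le\sum_{z\in Z_A}M_z(r)+\mathbb E\,\gamma(\xi,r).$$
Average the upper bound over $r\in[s,s+\delta]$ and use (7). This yields $M_A(s)\le\sum_{z\in Z_A}M_z(s+\delta)+C|\Gamma|\omega_*/\delta$. Consequently,
$$M_A(s)-M_A(s-\delta)\le J_A+C|\Gamma|\,\omega_*/\delta,\tag{8}$$
$$\sum_{z\in Z_A}\mathbb E\big(a^s_z-\mathbb E[f_z\mid Y^s]\big)^2=M_A(s)-\sum_{z\in Z_A}M_z(s)\le J_A+C|\Gamma|\,\omega_*/\delta .\tag{9}$$

*Step 3: A draw from the blocked smoother.* Generate $Y^s$ from the model, compute the messages, and draw $\widetilde X$ from $\mathbb Q^\nu(\cdot\mid Y^s)$. Let $\widetilde{\mathbb P}$ be the law of $(\widetilde X,Y^s)$. By (6), its relative entropy with respect to the model law of $(X,Y^s)$ is at most $CVT/L$.

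Let $\tilde\xi$ be the part of $\widetilde X$ outside the cells, and let $\alpha$ be its law. Let $\eta_A$ be the total variation distance between the law of $(\tilde\xi,Y^s_A)$ and the law $\alpha(\mathrm d\xi)\,(P_\xi G^s)(\mathrm dy)$. Relative entropy with respect to a product measure is superadditive. The chain rule, the conditional independence of the cells and Pinsker's inequality thus give
$$\sum_A\eta_A^2\le CVT/L .\tag{10}$$

Cut stencils avoid the cells. Hence, given the data, the messages and $\tilde\xi$, the law of $\widetilde X_A$ is $P_{\tilde\xi}(\cdot\mid Y^s_A)$. So $\mathbb Q^\nu(f_z\mid Y^s)$ is the conditional mean, given the data and the messages, of $b_z^s$ evaluated at $\tilde\xi$.

Put $\bar\gamma(r)=\int\gamma(\xi,r)\,\alpha(\mathrm d\xi)$. By Jensen's inequality,
$$\sum_{z\in Z_A}\mathbb E\big(\mathbb Q^\nu(f_z\mid Y^s)-a^s_z\big)^2\le\sum_{z\in Z_A}\widetilde{\mathbb E}(b^s_z-a_z^s)^2\le\bar\gamma(s)+|\Gamma|\,\eta_A .\tag{11}$$
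The law $\alpha$ depends on $s$, so (7) alone says nothing about $\bar\gamma(s)$.

*Step 4: Comparison at nearby levels.* Hold $\alpha$ fixed, and let $P'_A=\int P_\xi\,\alpha(\mathrm d\xi)$. Under $\widetilde{\mathbb P}$, the data $Y^s_A$ have their true law $P_AG^s$. Therefore $\|(P'_A-P_A)G^s\|\le\eta_A$. By Lemma 3,
$$\|(P_A'-P_A)G^r\|\le\eta'_A:=C^{|A|}\eta_A^c\qquad\text{for all }r\in I.\tag{12}$$

Let $M'_A(r)=\sum_{z\in Z_A}E_{P'_A}(f_z-a^r_z)^2$. Under the prior $\alpha(\mathrm d\xi)P_\xi$, orthogonality gives
$$M'_A(r)-\bar\gamma(r)=\sum_{z\in Z_A}E(f_z-b_z^r)^2 .$$
The right side is a Bayes risk under a fixed prior, so it is nondecreasing in $r$. Thus, for $r\in[s-\delta,s]$,
$$\bar\gamma(s)\le M'_A(s)-M'_A(r)+\bar\gamma(r).$$

In $M'_A(s)-M'_A(r)$, the terms $f_z^2$ cancel. What remains are the expectations of $a_z^2$ and $f_za_z$ at the two levels. By (12) and (3), replacing $P'_A$ by $P_A$ changes each of these by at most $3\omega(\eta'_A)$. Hence
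$$\bar\gamma(s)\le M_A(s)-M_A(s-\delta)+C|\Gamma|\,\omega(\eta'_A)+\bar\gamma(r).$$
Average over $r\in[s-\delta,s]$, and use (7) and (8):
$$\bar\gamma(s)\le J_A+C|\Gamma|\big(\omega_*/\delta+\omega(\eta'_A)\big).\tag{13}$$

*Step 5: Summation.* Average over cells with the weights $|\Gamma|/(VT)$. By (10), the average of $\eta_A^2$ is at most $C\ell^{d+1}/L$. By concavity, the averages of $\eta_A$ and $\eta_A'$ are at most
$$C^{(2\ell)^{d+1}}\big(\ell^{d+1}/L\big)^{c/2}.$$
If $c_0$ is small enough, this is at most $CL^{-c/4}\le C\ell^{-1/2}$. The average of $\omega(\eta'_A)$ is then at most $C\omega_*$.

Combine (9), (11) and (13), using $(x+y)^2\le2x^2+2y^2$. We have $\sum_AJ_A\le VT\,[M(s+\delta)-M(s-\delta)]$. The sites outside the sets $Z_A$ contribute at most $C/\ell\le C\omega_*$. Since $\delta\le s_1$, this proves (1). ∎

### D. Proof of Proposition 1

We adapt the usual telescoping argument for particle smoothers [1], [15]. Condition on the data, and let $\mathcal F_t$ be generated by the particles up to time $t$.

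Let $\check\pi_{t,K}$ be the conditional law of $X^1_{t,K}$ given $\mathcal F_{t-1}$, reweighted by $g_{t,K}$. Put $\check\pi_t=\bigotimes_K\check\pi_{t,K}$, and take the messages $\nu_{t,K}$ to be its marginals. Theorem 1 applies to these messages. It remains to compare Algorithm 1 with $\mathbb Q^\nu(f_z\mid Y)$ when $z=(t_0,v)$ and $z+S$ lies in the strip of a block $K$. The other sites contribute at most $C/L$.

*Sampling error.* There are $k\le3^d$ blocks that meet $\mathcal N(K)$. Let $w_t$ be the product of the $w_u(Y_{t,u})$ over these blocks, and put $w_{T+1}=1$. We claim that every $\mathcal F_{t-1}$-measurable function $\phi$ of $x_{\mathcal N(K)}$ with values in $[0,1]$ satisfies
$$E\big[\,|\pi^N_t(\phi)-\check\pi_t(\phi)|\ \big|\ \mathcal F_{t-1}\big]\le Cw_t/\sqrt N.\tag{14}$$

To see this, scale the product $g$ of the $k$ block likelihoods so that $1\le g\le w_t$. Let $U$ be the product of the $k$ unweighted empirical measures. The error is at most $|U(g\,[\phi-\check\pi_t(\phi)])|$, which is the modulus of an average over $k$-tuples of particle indices. In its second moment, a term vanishes if all $2k$ indices are distinct. The other terms form a fraction at most $2k^2/N$, and each is at most $w_t^2$. This proves (14).

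*Telescoping.* Attach a mark in $\{0,1\}$ to the block. The mark is $0$ before time $t_0$. In the transition to time $t_0$, it becomes $1$ with probability $f_z$, and after that it is frozen. Add one unobserved step at time $T+1$.

For a law $\rho$ of the block state and the mark at time $t$, let $\Psi_t(\rho)$ be the posterior probability that the final mark is $1$. Here the chain starts from $\rho$, uses the messages $\nu$, and is conditioned on $Y_{t:T,K}$.

Let $\rho_1$ be the initial law. Define $\rho_{t+1}$ by drawing $x$ from $\pi^N_t$, drawing the mark from $\rho_t(\cdot\mid x_K)$, and making one step with $p_K$. Define $\check\rho_{t+1}$ in the same way, with $\check\pi_t$ in place of $\pi_t^N$.

The functions $H_t(x_K)=\rho_t(1\mid x_K)$ satisfy $H_{t_0}=B_{t_0-1,K}f_z$, and $H_{t+1}=B_{t,K}H_t$ for $t\ge t_0$. So $\Psi_{T+1}(\rho_{T+1})=\pi^N_{T,K}(H_T)$ is the output of Algorithm 1. Also $\Psi_1(\rho_1)=\mathbb Q^\nu(f_z\mid Y)$ and $\Psi_t(\rho_t)=\Psi_{t+1}(\check\rho_{t+1})$. The error is therefore at most $\sum_{t=1}^TD_t$, where
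$$D_t=|\Psi_{t+1}(\rho_{t+1})-\Psi_{t+1}(\check\rho_{t+1})|.$$

*Two bounds on $D_t$.* Let $\kappa=\varepsilon^{|K|}$. As a function of the state at time $t+1$, the likelihood of $Y_{t+1:T,K}$ varies by a factor of at most $\kappa^{-2}w_{t+1}$. This holds whatever the later messages are. Thus
$$D_t\le2\kappa^{-2}w_{t+1}\|\rho_{t+1}-\check\rho_{t+1}\|.$$
Apply (14) to the two densities at each point, and integrate. This gives $ED_t\le C\kappa^{-3}w_tw_{t+1}/\sqrt N$. The observations are independent given the states, so averaging over the data gives $\mathbb ED_t\le e^{C'L^d}/\sqrt N$.

For the second bound, first let $t\ge t_0$. Both terms of $D_t$ are averages of $H_t$. The oscillation of $H_t$ is at most $(1-\kappa^2)^{t-t_0}$, because $B_{t,K}(x',\cdot)\ge\kappa^2\pi^N_t$.

Next let $t\le t_0-2$. Both terms are averages of the posterior mean of $f_z$ given the state at time $t+1$. The posterior chain also satisfies a minorisation with constant $\kappa^2$, so this function has oscillation at most $(1-\kappa^2)^{t_0-2-t}$. In both cases, $D_t\le(1-\kappa^2)^{|t-t_0|-2}$.

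Use the first bound when $|t-t_0|\le2+\kappa^{-2}\log N$, and the second otherwise. The mean absolute error is then at most $e^{C'L^d}N^{-1/2}\log N$. The proposition follows from (1), since $(x+y)^2\le x^2+3|y|$ whenever $|x|,|y|\le1$. ∎

### E. Proof of Corollary 1

Since $M$ is monotone and $0\le M\le1/4$, we have $\int_{I'}[M(s+\delta)-M(s-\delta)]\,\mathrm ds\le\delta/2$. For Part 1, take $\delta$ to be the smaller of $\sqrt{\omega_L}$ and the distance from $I'$ to the endpoints of $I$.

Passing to the limit in (1) gives
$$\overline{\mathcal E}_L(s)\le4[M_\infty(s+\delta)-M_\infty(s-\delta)]+C\omega_L/\delta.$$
Let $L\to\infty$ and then $\delta\to0$. This proves Part 2 and the sufficiency in Part 3.

For necessity, fix $L$ and use fixed messages. By orthogonality, the average squared risk of $\mathbb Q^\nu(f_z\mid Y^s)$ as an estimate of $f_z$ is $\mathcal R_j=M_j+\mathcal E_j$. We claim that the functions $\mathcal R_j$ are equicontinuous.

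The blocks that meet a given stencil form a chain whose transition densities lie in $[\kappa,\kappa^{-1}]$, with $\kappa>0$ independent of $j$. Keep only their observations within $k$ time steps of $z$. By the forward and backward minorisations used above, this changes the estimate by at most $2(1-\kappa^2)^{k-1}$.

On the remaining finite window, the marginals of $\mathbb P$ and $\mathbb Q^\nu$ have a density ratio that is bounded independently of $j$. On the same window, $s\mapsto G^s(x,\cdot)$ is Lipschitz in total variation, uniformly in $x$. By (4), the risk of the truncated estimate is therefore Lipschitz in $s$, uniformly in $j$. Letting $k\to\infty$ proves the claim.

Suppose now that $M_\infty$ has a jump of size $\Delta>0$ at an interior point $s$. Since $\mathcal R_j(s+u)\ge M_j(s+u)$,
$$\mathcal E_j(s-u)\ge M_j(s+u)-M_j(s-u)-|\mathcal R_j(s+u)-\mathcal R_j(s-u)| .$$
Hence $\liminf_{u\downarrow0}\overline{\mathcal E}_L(s-u)\ge\Delta$ for every $L$, and the convergence is not locally uniform. ∎

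### F. Proof of Proposition 2

Constants in this proof may depend on $F$. Let $\lambda$ be the image of $\mu-\mu'$ under the sensors, and let $\eta=\|(\mu-\mu')G^s\|$. As in Lemma 3,
$$|\hat\lambda(u)|\le C\eta^ce^{C|u|^2}.\tag{15}$$
The second derivatives of $\hat\lambda$ are bounded. A difference quotient with step $\eta^{c/2}$ therefore shows that $x_i\lambda$ satisfies (15) too, with different constants. By induction, so does $F\lambda$ for every polynomial $F$. The interpolation and inversion argument of Lemma 3, with a smaller exponent, then bounds the norm of the Gaussian convolution of $F\lambda$ by $C\eta^\beta$, for some $\beta\in(0,1]$.

For continuous $F$, choose polynomials $F_j\to F$ uniformly, with associated constants $C_j,\beta_j$. Then take
$$\omega(x)=x+\inf_j\big(2\|F-F_j\|_\infty+C_jx^{\beta_j}\big).\qquad∎$$

### G. Proof of Proposition 3

We exhibit one complex parameter at which the relevant matrix has full rank. It uses quadratic phases, as in the stabiliser states of quantum information. The character sum in Step 2 follows the method of [18].

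Identify $\mathbb X$ with $\mathbb Z_q$, and put $\zeta=e^{2\pi i/q}$ and $D=d+1$. Let $\Pi$ be the convex hull of $S-S$. For a large integer $r$, let $W^\circ$ and $W$ be the lattice points of $r\Pi$ and $(r+1)\Pi$, respectively. Define
$$(\mathsf Ax)_z=\sum_{\sigma,\sigma'\in S}x_{z+\sigma-\sigma'},\qquad \mathcal C=\{x\in\mathbb Z_q^W:\mathsf Ax=0\text{ on }W^\circ\}.$$
Write $|x|$ for the number of nonzero entries of $x$.

*Step 1: $\mathcal C$ has few elements of low weight.* We show that, for large $r$,
$$\sum_{x\in\mathcal C\setminus\{0\}}\cos(\pi/q)^{|x|}<1.\tag{16}$$

Let $x\in\mathcal C$ and $x_{z_0}\ne0$. By Carathéodory's theorem, $z_0\in ae+(r+1-a)\Pi$ for some vertex $e$ of $\Pi$ and some $a$ with $J\le a\le r+1$, where $J=\lfloor(r+1)/(D+1)\rfloor$. Choose a linear functional that is maximised over $\Pi$ only at $e$. It has a unique maximiser and a unique minimiser on $S$, so $e$ has exactly one representation as $\sigma-\sigma'$.

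Suppose that $j<J$, that $z_j\in z_0-je+j\Pi$, and that $x_{z_j}\neq0$. Then
$$z_j-e\in(a-j-1)e+(r+1-a+j)\Pi\subset r\Pi.$$
The constraint at $z_j-e$ contains $x_{z_j}$ with coefficient one. So $x$ is also nonzero at $z_{j+1}=z_j-e+e'$, for some $e'\in(S-S)\setminus\{e\}$. The functional decreases strictly at each step. The support of $x$ therefore contains a path of $J+1$ distinct points, with steps of at most $4R$ in each coordinate.

Let $k$ be the largest integer with $(4Rk)^D\le J$. For $0\le i<k$, let $E_i$ be the set of points that have some coordinate $u$ with $\lfloor u/(4R)\rfloor\equiv i\pmod k$. A path with the above steps that avoids $E_i$ visits at most $(4Rk)^D\le J$ points. Hence a nonzero element of $\mathcal C$ is nonzero somewhere on each $E_i$. Since $\mathcal C$ is a group, its elements are determined by their restrictions to any one $E_i$.

Each point lies in at most $D$ of the sets $E_i$. So, if $|x|=w$, some $E_i$ carries at most $Dw/k$ nonzero entries of $x$. There are thus at most $k(q|W|)^{Dw/k}$ elements of weight $w$, and the sum in (16) is at most
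$$k\sum_{w>J}\big[(q|W|)^{D/k}\cos(\pi/q)\big]^w .$$
This tends to zero as $r\to\infty$, because $k$ is of order $r^{1/D}$ and $|W|=O(r^D)$. Fix $r$ such that (16) holds.

*Step 2: Binary coset representatives.* Let $\mathcal H\subset\mathbb Z_q^W$ consist of the vectors $\mathsf Au$ with $u$ supported on $W^\circ$. As $\mathsf A$ is symmetric, the annihilator of $\mathcal H$ is $\mathcal C$. Let $b$ be uniform on $\{0,1\}^W$, and let $a\in\mathbb Z_q^W$. Then
$$\Pr(b-a\in\mathcal H)=\frac1{|\mathcal C|}\sum_{x\in\mathcal C}\zeta^{-a\cdot x}\prod_{z\in W}\frac{1+\zeta^{x_z}}2 .$$
The term $x=0$ equals one. By (16), the other terms have total modulus less than one. So every coset of $\mathcal H$ contains a vector in $\{0,1\}^W$.

*Step 3: A parameter of full rank.* The laws in the proposition are positive multiples of the rows of the matrix
$$\mathsf M_\theta(\xi,y)=\sum_{x:\,x_{W\setminus W^\circ}=\xi}\ \prod_{z\in W^\circ-S}p(x_{z+S})\prod_{z\in W}g(x_z,y_z).$$
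Its entries are polynomials on the affine space in which the rows of $p$ and $g$ sum to one. It suffices to find one complex point of this space at which $\mathsf M_\theta$ has full row rank. Some maximal minor is then a nonzero polynomial.

The function $\chi(a)=\exp\{i\pi a(a+q)/q\}$ is well defined on $\mathbb Z_q$, and $\chi(a+b)=\chi(a)\chi(b)\zeta^{ab}$. This identity gives $|\sum_a\chi(a)|^2=q$. Choose
$$p(x_{z+S})=\frac{\chi\big(\sum_{\sigma\in S}x_{z+\sigma}\big)}{\sum_a\chi(a)},\qquad g(x,1)=\zeta^x,\qquad g(x,2)=1-\zeta^x,$$
and set the other entries of $g$ to zero. For $a\in\mathbb Z_q^W$, put
$$\Phi(x)=\prod_{z\in W^\circ-S}\chi\Big(\sum_{\sigma\in S}x_{z+\sigma}\Big),\qquad F_a(\xi)=\sum_{x:\,x_{W\setminus W^\circ}=\xi}\Phi(x)\,\zeta^{a\cdot x}.$$

Characters span all functions of $x$, and $\Phi$ never vanishes. So the $F_a$ span all functions of $\xi$.

If $u$ is supported on $W^\circ$, then $\Phi(x+u)=\Phi(x)\Phi(u)\zeta^{x\cdot\mathsf Au}$. Substituting $x+u$ for $x$ gives
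$$F_a=\Phi(u)\,\zeta^{a\cdot u}\,F_{a+\mathsf Au}.$$
By Step 2, the functions $F_b$ with $b\in\{0,1\}^W$ already span. Each such $F_b$ is a nonzero multiple of the sum of those columns $y$ of $\mathsf M_\theta$ that have $y_z=1$ wherever $b_z=1$. Hence $\mathsf M_\theta$ has full row rank.

*Step 4: Observability.* A law on $z+W$ that is correct at $z$ is obtained from its marginal on $z+(W\setminus W^\circ)$ by a fixed kernel. Linear independence therefore gives $\|\mu-\mu'\|\le C_\theta\|(\mu-\mu')G^0\|$. The inverse kernel from the proof of Lemma 3 bounds the last norm by $C\|(\mu-\mu')G^s\|$. Finally, $\|(f_z\mu-f_z\mu')G^s\|\le\|\mu-\mu'\|$. ∎

### H. Proof of Corollary 2

Let $\varphi$ be uniform, and put $\theta^s=(p,\ e^{-s}g+(1-e^{-s})/m)$. Observing the model $\theta^s$ directly is the same as observing the model $\theta$ at level $s$. The map $\theta\mapsto\theta^s$ is an affine injection of $\Theta$ into itself, with Jacobian $e^{-sq(m-1)}$. Since $\mathcal E_\theta\le1$,
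$$\int_\Theta\mathcal E_\theta\,\mathrm d\theta\le sqm+\int_\Theta\mathcal E_{\theta^s}\,\mathrm d\theta .$$

Let $\Theta_k$ be the set on which all transition probabilities are at least $1/k$ and the constant $C_\theta$ from Step 4 can be taken to be at most $k$. By Proposition 3, the measure of $\Theta_k$ tends to one.

Average the last inequality over $s\in[a,2a]$. On $\Theta_k$, apply Part 1 of Corollary 1 with $I=[a/2,3a]$. This gives
$$\int_\Theta\mathcal E_\theta\,\mathrm d\theta\le2aqm+\mathrm{Leb}(\Theta\setminus\Theta_k)+C_{a,k}\,(\log L)^{-1/(4d+4)} .$$
Let $\epsilon_L$ be the infimum of the right side over $a$ and $k$. Then $\epsilon_L\to0$. ∎

## References

[1] O. Cappé, E. Moulines and T. Rydén, *Inference in Hidden Markov Models*. Springer, 2005.

[2] X. Boyen and D. Koller, "Tractable inference for complex stochastic processes," in *Proc. UAI*, 1998.

[3] P. Rebeschini and R. van Handel, "Can local particle filters beat the curse of dimensionality?" *Ann. Appl. Probab.*, vol. 25, 2015.

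[4] P. Rebeschini and R. van Handel, "Comparison theorems for Gibbs measures," *J. Stat. Phys.*, vol. 157, 2014.

[5] A. Finke and S. S. Singh, "Approximate smoothing and parameter estimation in high-dimensional state-space models," *IEEE Trans. Signal Process.*, vol. 65, 2017.

[6] L. Rimella and N. Whiteley, "Exploiting locality in high-dimensional factorial hidden Markov models," *J. Mach. Learn. Res.*, vol. 23, 2022.

[7] N. Ning and E. L. Ionides, "Iterated block particle filter for high-dimensional parameter learning: Beating the curse of dimensionality," *J. Mach. Learn. Res.*, vol. 24, 2023.

[8] P. Rebeschini and R. van Handel, "Phase transitions in nonlinear filtering," *Electron. J. Probab.*, vol. 20, 2015.

[9] A. El Alaoui and A. Montanari, "On the computational tractability of statistical estimation on amenable graphs," *Probab. Theory Related Fields*, vol. 181, 2021.

[10] S. Verdú, "Mismatched estimation and relative entropy," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

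[11] C. Méasson, A. Montanari, T. Richardson and R. Urbanke, "The generalized area theorem and some of its consequences," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[12] R. van Handel, "Uniform observability of hidden Markov models and filter stability for unstable signals," *Ann. Appl. Probab.*, vol. 19, 2009.

[13] E. S. Allman, C. Matias and J. A. Rhodes, "Identifiability of parameters in latent structure models with many observed variables," *Ann. Statist.*, vol. 37, 2009.

[14] Y. Jia and Á. Capel, "A generic quantum Wielandt's inequality," arXiv:2301.08241.

[15] P. Del Moral, A. Doucet and S. S. Singh, "A backward particle interpretation of Feynman–Kac formulae," *ESAIM Math. Model. Numer. Anal.*, vol. 44, 2010.

[16] A. L. Toom, "Stable and attractive trajectories in multicomponent systems," in *Multicomponent Random Systems*. Dekker, 1980.

[17] H.-B. Chen, S. Chewi and J. Niles-Weed, "Dimension-free log-Sobolev inequalities for mixture distributions," *J. Funct. Anal.*, vol. 281, 2021.

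[18] N. Alon, N. Linial and R. Meshulam, "Additive bases of vector spaces over prime fields," *J. Combin. Theory Ser. A*, vol. 57, 1991.
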